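# Two-Sided Diffusion Auctions with Intermediaries: A Travelling-Salesman Bound on the Efficiency Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study markets in which both buyers and sellers are reached through a network of intermediaries, with a public cost per unit on each link. Each seller has one unit at a private cost. We ask how much welfare a truthful, individually rational auction must give up to avoid a deficit. Trade reduction may give up one trade per intermediary, which can be all the trade there is.

We propose a deterministic, prior-free mechanism, the *travelling phantom auction*. For one commodity and unit-demand buyers with values below $H$, it loses at most $\Lambda$: the sum of $H$ and the cost of carrying one unit past every intermediary, with each leg capped at $H$. This bound does not depend on the number of traders. For $G$ commodities and single-minded buyers with bounded values and public bundles of at most $q$ units of each commodity, the loss is at most $(2q-1)G\Lambda$. An additional loss of $\varepsilon$ per buyer, for any $\varepsilon>0$, finances rewards for diffusion.

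On every network of $m$ intermediaries, the bound $(2q-1)G\Lambda$ is optimal within a factor $O(\log m)$, even among randomized Bayesian mechanisms. It is optimal within a constant factor when all link costs are within a constant factor of one another.

## 1 Introduction

Freight brokers, energy aggregators and regional resale platforms have clients on both sides of a market. Each can match its own clients, but more is gained when they pool their clients and move goods between them. An operator who wants to arrange such a market has three tasks. She must persuade the intermediaries to bring in the agents they know, persuade the traders to reveal their values and costs, and pay for both out of the proceeds.

Diffusion auctions address the first task [Li et al., 2017]. Li, Hao and Zhao [2022] consider one seller who reaches unit-demand buyers through intermediaries with transaction costs. Their critical neighborhood auction is efficient, rewards diffusion and runs no deficit. They close with two problems: heterogeneous commodities with single-minded or additive buyers, and markets with many sellers as well as many buyers. Once sellers have private costs, exact efficiency is impossible without a subsidy [Myerson and Satterthwaite, 1983]. The question then becomes how much must be lost, and how the loss depends on the network.

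In a single market, giving up one trade is enough [McAfee, 1992]. For markets joined by costly links, Babaioff, Nisan and Pavlov [2009] give up one trade in each connected component of the efficient flow of goods. The strongly budget-balanced auction of Segal-Halevi et al. [2016] also cancels up to one trade per component. Babaioff et al. [2018] extend trade reduction to matching markets with large classes of interchangeable traders. These guarantees need the market to be locally thick. They give nothing when every intermediary has one local trade, even if transport is almost free.

Chu and Shen [2006; 2008] give asymptotically efficient multi-stage auctions with transaction costs, and our traders are those of their second paper. We know of no worst-case bound in that line of work in terms of the distances in the network. Other related results concern different questions. With known independent priors, half of the optimal gains from trade can be obtained in bilateral trade and in more general markets [Liu et al., 2026; Bei et al., 2026; Bergemann et al., 2026]. Yenmez [2026] determines the subsidy needed for exact efficiency in buyer–seller networks. Li, Cao and Zhao [2024] study double auctions in which traders invite one another.

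We show that, up to a logarithmic factor, the necessary loss is determined by the length of a travelling-salesman tour. We assume public linear link costs, unit-supply sellers, and single-minded buyers with public bundles and bounded values. Our results are as follows.

- **An auction.** The travelling phantom auction is deterministic, truthful in dominant strategies, individually rational and free of deficit on every input. With $n$ buyers it loses at most $(2q-1)G\Lambda+\varepsilon n$, where $\varepsilon\ge0$ is a fee of the operator's choosing (Theorems 1–3).
- **Rewards for diffusion.** The auction has a welfare guarantee that never decreases when an intermediary invites more agents. The fee pays each intermediary a fixed share of her contribution to this guarantee.
- **A lower bound.** On every network of $m$ intermediaries there are traders on whom every truthful, individually rational mechanism without a deficit loses $\Omega(qG\Lambda/(1+\log m))$. The logarithm disappears when link costs are comparable (Theorem 4 and Corollary 1).

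For example, take one commodity, unit demands, values below 1, and $m$ intermediaries in the unit square with Euclidean costs. Trade reduction can lose $\Theta(m)$. The optimal worst-case loss is $\Theta(\sqrt m)$. On the unit interval it is $\Theta(1)$.

Two ingredients are borrowed. Raising prices with a fictitious buyer is the padding method of Chu [2009]. Composing selection rules whose outcomes winners cannot influence is a known way to preserve truthfulness [Aggarwal and Hartline, 2006]. The new idea is to use a *single* phantom who visits the intermediaries in turn and can take her goods with her. She raises the price wherever she goes, but her goods need to be bought only once.

## 2 Preliminaries

We first describe the market and then the mechanisms that operate in it. The diffusion model follows Li, Hao and Zhao [2022].

### 2.1 The Two-Sided Intermediary Model

There are $G$ commodities and finite sets of intermediaries, buyers and sellers. Buyers and sellers are called *traders*. One intermediary is the *operator*, who runs the auction and is not strategic. Each intermediary $i$ privately knows a set $r_i$ of neighbors. Each trader $k$ is the neighbor of exactly one intermediary, her *location* $\ell(k)$.

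If $i$ names another intermediary $i'$ as a neighbor, the link between them becomes usable. Moving one unit of any commodity costs $w_{ii'}$ in one direction and $w_{i'i}$ in the other. These numbers are public and lie in $[0,\infty]$. Links have no capacities, the network may contain cycles, and a trader deals with her own intermediary for free.

Seller $k$ owns one unit of a publicly known commodity and has a private cost $c_k\ge0$. Buyer $j$ wants a publicly known nonzero bundle $b_j\in\{0,\dots,q\}^G$. She has a private value $v_j\ge0$ for the whole bundle and no value for less. There is a public number $H>0$ such that all values and bids of buyers satisfy

$$v_j<H\,b_{jg}\qquad\text{whenever } b_{jg}>0. \tag{1}$$

Thus no buyer would pay $H$ per unit for a commodity that she needs. For a unit-demand buyer, (1) just says $v_j<H$.

### 2.2 Auction Model

Each trader submits a bid, and each intermediary reports a subset $r_i'\subseteq r_i$. Let $\theta$ be the profile of reports. An agent is *valid* if a chain of reported neighbors leads to her from the operator. Only valid agents take part.

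Let $X$ be the set of valid intermediaries and $m=|X|$. The operator knows an upper bound $\bar m$ on $m$, which is used only to scale rewards. Let $d(x,y)\in[0,\infty]$ be the cheapest cost of moving a unit from $x$ to $y$ over usable links.

A mechanism selects winning buyers and sellers and delivers the winning sellers' units so as to fill the winning buyers' bundles. It also sets payments, and the operator pays for transport. Traders have quasi-linear utilities. An intermediary's utility is the reward that she receives.

The *welfare*, or gains from trade, is the winning buyers' total value minus the winning sellers' total cost and the transport cost. Its maximum is $\mathrm{OPT}(\theta)$. The *loss* of a mechanism is the amount by which its welfare falls short of $\mathrm{OPT}(\theta)$.

**Definition 1.** A mechanism is

- *incentive compatible* (IC) if bidding truthfully is a dominant strategy for every trader, and reporting all neighbors is a dominant strategy for every intermediary;
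- *individually rational* (IR) if a truthful agent never has negative utility;
- *weakly budget balanced* (WBB) if on every profile the buyers' payments cover the payments to sellers, the transport cost and the rewards.

When we describe a mechanism, $v_j$ and $c_k$ denote bids.

## 3 Incentive Compatibility

A bid is *more aggressive* if it is higher, for a buyer, or lower, for a seller. An allocation rule is *monotone* if a winner still wins with a more aggressive bid. The *critical bid* of a winning buyer is the infimum of her winning bids, with all other reports fixed. That of a winning seller is the supremum of hers.

**Proposition 1.** *A deterministic mechanism is IC and IR if the following hold.*

1. *The allocation rule is monotone, winners pay or receive their finite critical bids, and losers make no transfers.*
2. *Each intermediary's reward is nonnegative and nondecreasing in her reported neighbor set.*

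The part about traders is the standard result for single-parameter agents [Myerson, 1981]. The part about intermediaries is immediate, as in Theorem 1 of Li, Hao and Zhao [2022].

Zero rewards satisfy the second condition but leave the intermediaries indifferent. Following the same paper, we call a mechanism *non-degenerate* if every intermediary other than the operator strictly prefers, at some type profile, reporting all her neighbors to reporting some proper subset.

## 4 Case Study: VCG and Trade Reduction

Place intermediaries $1,\dots,m$ on a path, with $m\ge4$ and cost $1/m$ on each link in both directions. There is one commodity, and $H=2$. Each intermediary has a unit-demand buyer of value 1 and a seller of cost 0. The efficient allocation makes $m$ local trades and ships nothing.

Removing any trader lowers the optimal welfare by 1. The Vickrey–Clarke–Groves (VCG) mechanism therefore charges the buyers nothing and pays each seller 1. Its deficit is $m$.

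Since nothing is shipped, each intermediary is a component of the efficient flow. Cancelling one trade per component cancels every trade, and the loss is $m$.

One might instead keep a buyer only if she would still win when an extra unit has to be delivered to her location. This test also rejects everyone. The extra unit costs 1 when taken from the local buyer and at least $1+1/m$ when taken from another.

Yet after one buyer has been rejected there is a spare unit, and it can be carried along the whole path for less than 1. With that unit available, every other buyer passes the test. This suggests running the tests one after another, along a short route.

## 5 Travelling Phantom Auction

We introduce two cost functions, define the mechanism, and then analyze it. Omitted proofs are in the appendix.

### 5.1 Supply Cost and Tour Cost

A *unit* is a pair $e=(x,g)$ of a location and a commodity. A *demand* is a finite multiset of units, and $z\le z'$ denotes inclusion. We write $p@x$ for the demand consisting of bundle $p$ at location $x$. The demand of a set $A$ of buyers is $z(A)=\sum_{j\in A}b_j@\ell(j)$.

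**Definition 2 (Supply Cost).** A *plan* for $z$ assigns a distinct valid seller $k$ of commodity $g$ to each unit $(x,g)$ of $z$, at cost $c_k+d(\ell(k),x)$. The supply cost $C(z)$ is the least total cost of a plan, or $\infty$ if there is no plan.

Number the sellers with distinct positive integers. When $C(z)$ is finite, let $T(z)$ be the set of sellers used by a cheapest plan, with ties broken by minimizing $\sum_{k\in T}2^k$. Let $C^{-k}$ be the supply cost when seller $k$ is absent.

The next lemma collects substitution properties of the assignment problem, of a kind that goes back to Shapley [1962].

**Lemma 1.** *Let $z\le z'$ with $C(z')<\infty$, and let $e=(x,g)$ be a unit.*

- *(a) $C(z)\le C(z')$ and $T(z)\subseteq T(z')$.*
- *(b) $C(z+e)-C(z)\le C(z'+e)-C(z')$.*
- *(c) If a cheapest plan for $z$ assigns seller $k$ to a copy of $e$, then $C^{-k}(z)+c_k+d(\ell(k),x)\le C(z+e)$.*

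**Definition 3 (Tour Cost).** Let $\bar d=\min\{d,H\}$. For a nonempty set $Y\subseteq X$, let

$$\Lambda(Y)=H+\min\sum_{t=1}^{|Y|-1}\bar d(x_t,x_{t+1}),$$

where the minimum is over all orderings $x_1,\dots,x_{|Y|}$ of $Y$. Put $\Lambda(\emptyset)=0$ and $\Lambda=\Lambda(X)$.

The function $\bar d$ satisfies the triangle inequality, so $\Lambda(Y)\le\Lambda$. If costs are symmetric and the network has a spanning tree of total cost $L$, then walking around the tree gives $\Lambda\le H+2L$.

### 5.2 The Mechanism

Fix a fee $\varepsilon\ge0$. The phantom wants $Q=2q-1$ units of every commodity, so $P=QG$ units in all. Write $|p|$ for the number of units in a bundle $p$, write $\ell(A)$ for the set of locations of the buyers in $A$, and let $v^\varepsilon(A)=\sum_{j\in A}(v_j-\varepsilon)$. Define the *guaranteed welfare*

$$\Gamma(\theta)=\max_A\ \big[\,v^\varepsilon(A)-C(z(A))-P\,\Lambda(\ell(A))\,\big], \tag{2}$$

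where $A$ ranges over sets of valid buyers. The empty set shows that $\Gamma\ge0$. All ties below are broken by fixed orders that do not depend on the bids.

> **Travelling Phantom Auction (TPA)**
>
> **Allocation policy.**
>
> - *Stage 0.* Let $A_0$ attain the maximum in (2). Let $x_1,\dots,x_h$ be an ordering of $\ell(A_0)$ that attains $\Lambda(\ell(A_0))$.
> - *Stage $t=1,\dots,h$.* Among all $A\subseteq A_{t-1}$ and $p\in\{0,\dots,Q\}^G$, let $(A_t,p_t)$ maximize
> $$v^\varepsilon(A)-C\big(z(A)+p@x_t\big)-H\,(P-|p|). \tag{3}$$
> - *Trade.* Discard the phantom. Serve the buyers in $A_h$ by a cheapest plan that uses the sellers $T(z(A_h))$.
>
> **Payment policy.**
>
> - Winning buyers pay their critical bids, and winning sellers receive theirs. Losers make no transfers.
> - Each valid intermediary $i$ other than the operator receives
> $$\frac{\varepsilon}{qH\bar m}\,\big[\Gamma(\theta)-\Gamma(\emptyset,\theta_{-i})\big],$$
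> where $(\emptyset,\theta_{-i})$ is the profile in which $i$ reports no neighbors.

In stage $t$ the phantom stands at $x_t$ and bids $H$ for each unit that she wants. A buyer who loses at any stage is removed for good. Sellers are never removed. No goods move until the final trade.

In the example of Section 4, take $\varepsilon=0$. Stage 0 keeps all buyers, and we may take the ordering to be $1,\dots,m$. In stage 1 the phantom displaces the buyer at location 1. In each later stage, carrying the spare unit is cheaper than displacing another buyer. TPA therefore makes $m-1$ trades. With $\delta_x=(x-1)/m$, the buyer at $x\ge2$ pays $\max\{\delta_x,1-\delta_x\}$ and the seller there receives $\delta_x$.

### 5.3 Theoretical Analysis

We begin with efficiency, since its proof explains the design.

**Theorem 1.** *On every profile, the allocation of TPA satisfies*

$$v^\varepsilon(A_h)-C(z(A_h))\ \ge\ \Gamma(\theta).$$

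*Consequently, if $A^*$ is the set of buyers in an efficient allocation, the loss of TPA is at most*

$$(2q-1)\,G\,\Lambda(\ell(A^*))+\varepsilon|A^*|.$$

*Proof.* If $A_0$ is empty, both sides of the first inequality are zero. Otherwise let $V_t$ be the maximum of (3) in stage $t$. The option $(A_0,0)$ gives

$$V_1\ge v^\varepsilon(A_0)-C(z(A_0))-PH.$$

In stage $t+1$, consider two options that keep all of $A_t$. The option $(A_t,p_t)$ can be supplied by forwarding the phantom's units from $x_t$ to $x_{t+1}$. This lowers the objective by at most $P\,d(x_t,x_{t+1})$. The option $(A_t,0)$ lowers it by at most $PH$. Hence

$$V_{t+1}\ge V_t-P\,\bar d(x_t,x_{t+1}).$$

Summing gives $V_h\ge\Gamma(\theta)$. Since $C$ is nondecreasing, $v^\varepsilon(A_h)-C(z(A_h))\ge V_h$. The bound on the loss follows by taking $A=A^*$ in (2). ∎

The incentive properties rest on the fact that a trader cannot affect any stage while remaining a winner.

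**Lemma 2.** *Fix all reports except one trader's bid. If she wins with some bid, she wins with every more aggressive bid. All her winning bids lead to the same set $A_0$, the same pairs $(A_t,p_t)$ and the same winning sellers.*

For the budget, let $z=z(A_h)$ be the final demand, and let

$$u(e)=C(z+e)-C(z)$$

be the cost of supplying one more unit $e$. These prices separate what buyers pay from what sellers receive. A buyer pays at least these prices because she survived the phantom's visit, and demand only fell afterwards.

**Lemma 3.** *The price $u(e)$ is finite for every unit $e$ of $z$. Moreover:*

- *(a) The critical bid of a winning buyer $j$ is at least $\varepsilon+\sum_{g:\,b_{jg}>0}b_{jg}\,u(\ell(j),g)$.*
- *(b) The critical bid of a winning seller $k$ who supplies $e=(x,g)$ is at most $u(e)-d(\ell(k),x)$.*

**Theorem 2.** *TPA is weakly budget balanced for every $\varepsilon\ge0$.*

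The remaining issue is diffusion. Rewards must be nondecreasing in invitations, so we base them on $\Gamma$ rather than on realized revenue. This is the reason for the tour penalty in stage 0. A newly invited part of the network is served only if it pays for the phantom's detour, so an invitation can never lower the guarantee.

**Theorem 3.** *TPA is IC and IR for every $\varepsilon\ge0$, and $\Gamma$ is nondecreasing in every reported neighbor set. If $\varepsilon>0$, every invitation that increases $\Gamma$ strictly increases the inviting intermediary's reward. In particular, TPA is non-degenerate if $0<\varepsilon<H$ and, for some commodity, the population has more than $PH/(H-\varepsilon)$ buyers of a single unit and as many sellers.*

**Remark (computation).** Like VCG with single-minded buyers, TPA solves NP-hard problems. When each buyer wants one unit and $\varepsilon=0$, there is a polynomial-time variant. Omit the tour penalty in stage 0, and visit $\ell(A_0)$ in any order fixed by the network. Every stage is then a maximum-weight bipartite matching, with ties broken lexicographically. The proofs of Lemmas 2 and 3 use neither the penalty nor the optimality of the order, so the variant is IC, IR and WBB, although it pays no rewards. For symmetric costs, use the depth-first order of a minimum spanning tree of cost $L$. The proof of Theorem 1 then bounds the loss by $G(H+2L)$.

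## 6 A Lower Bound for Every Network

We now show that the dependence on the tour is essentially unavoidable. The idea is to place many small bargaining problems in the network, each confined to a price range so narrow that transport cannot help.

**Definition 4 (Price Windows).** A *window system* consists of a set $Y\subseteq X$ and intervals $[\alpha_x,\beta_x]\subseteq[0,H]$, for $x\in Y$, such that

$$\beta_y-\alpha_x\le d(x,y)\qquad\text{for all distinct }x,y\in Y.$$

Let $\Pi$ be the largest total width $\sum_{x\in Y}(\beta_x-\alpha_x)$ of a window system.

The lower bound holds under weaker requirements than those of Definition 1.

**Theorem 4.** *Fix a network of intermediaries and the parameters $H,q,G$. There are traders on this network, with independent distributions of values and costs, for which the following holds. Let a possibly randomized mechanism be Bayesian incentive compatible and interim individually rational for the traders. Suppose that in expectation the buyers' payments cover the payments to sellers and the transport cost. Then the expected loss is at least $qG\,\Pi/350$.*

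Window systems are dual to cycle covers, the classical relaxation of the travelling-salesman problem. The repeated cycle-cover argument of Frieze, Galbiati and Maffioli [1982] therefore relates $\Pi$ to $\Lambda$.

**Lemma 4.** *On every network, $\Lambda\le(1+\log_2m)\,\Pi$. If every link costs between $w$ and $\kappa w$ in each direction, where $w>0$ and $\kappa\ge1$, then $\Lambda\le(1+2\kappa)\,\Pi$.*

For a given network, let $L^*$ be the least worst-case loss of an IC, IR and WBB mechanism. The worst case is over all populations of traders and all their values and costs, as in Section 2.1.

**Corollary 1.** *On every network of $m$ intermediaries,*

$$\frac{qG\Lambda}{350\,(1+\log_2m)}\ \le\ L^*\ \le\ (2q-1)\,G\Lambda.$$

*In two cases the order of $L^*$ is determined exactly.*

1. *If every link costs between $w$ and $\kappa w$ in each direction, for a constant $\kappa$, then $L^*=\Theta\big(qG\,(H+m\min\{w,H\})\big)$.*
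2. *Let $H=1$ and fix a dimension $D$. Let the intermediaries be points of $[0,1]^D$, with all pairs linked at their Euclidean distance. The largest value of $L^*$ over all placements is $\Theta(qG\,m^{1-1/D})$.*

## 7 Conclusions

In a two-sided market with intermediaries, truthfulness and budget balance can be had at the cost of buying one basket of goods and carrying it through the network. The market need not be thick at any location, and an arbitrarily small fee pays for diffusion.

Several questions remain. On general networks our bounds differ by a logarithmic factor, and we do not know whether $\Lambda$ or $\Pi$ gives the right order. Our proofs use public bundles and unit-supply sellers. They do not cover private bundles, additive buyers, or sellers with several units at private costs. Finally, our polynomial-time variant pays no rewards. It would be useful to have an efficiently computable guarantee that is monotone in invitations.

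## Appendix A: Omitted Proofs for Section 5

### Proof of Lemma 1

Treat the units of a demand as distinct vertices, so that a plan is a matching of units to sellers that covers every unit. The symmetric difference of two matchings consists of disjoint alternating paths and cycles. *Swapping* a path means exchanging its edges between the two matchings. This yields two matchings with the same total cost as before.

**(a)** Costs are nonnegative, so restricting a plan for $z'$ shows that $C(z)\le C(z')$.

Let $M$ and $M'$ be cheapest plans with seller sets $T(z)$ and $T(z')$. Suppose $k\in T(z)\setminus T(z')$. The alternating path that starts at $k$ enters units along edges of $M$, and each such unit is also covered by $M'$. The path therefore ends at a seller $k'\in T(z')\setminus T(z)$.

Swapping it gives a plan for $z$ with sellers $T(z)-k+k'$ and a plan for $z'$ with sellers $T(z')-k'+k$. Their total cost is $C(z)+C(z')$, so both are cheapest. The tie-breaking rule for $z$ now gives $k<k'$, and the rule for $z'$ gives $k'<k$. This is a contradiction.

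**(b)** We may assume $C(z'+e)<\infty$. Take cheapest plans $M$ for $z$ and $N$ for $z'+e$. The alternating path from the added unit $e$ starts with an edge of $N$. It enters further units along edges of $M$, and these units are covered by $N$. So it ends at a seller. Swapping it gives plans for $z+e$ and for $z'$. Thus

$$C(z+e)+C(z')\le C(z)+C(z'+e).$$

**(c)** We may assume $C(z+e)<\infty$. Let $e_0$ be the copy of $e$ supplied by $k$, and let $M$ be the given plan with that edge deleted. Its cost is $C(z)-c_k-d(\ell(k),x)$. Let $e_1$ be a new copy of $e$, and let $N$ be a cheapest plan for $z+e_1$.

Both $e_0$ and $e_1$ are covered by $N$ and not by $M$. As in (b), the alternating path from each ends at a seller. The two paths are thus different components, and one of them avoids $k$.

Swap that path. Then $M$ becomes a plan for $z$ that does not use $k$, and $N$ becomes a plan for $z$. Hence

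$$C^{-k}(z)+C(z)\le C(z)-c_k-d(\ell(k),x)+C(z+e).\qquad∎$$

In the remaining proofs, put $z_0=z(A_0)$, put $z_t=z(A_t)+p_t@x_t$ for $t\ge1$, and put $z=z(A_h)$. All these demands have finite supply cost, and $z\le z_t$ for every $t$.

### Proof of Lemma 2

We use a simple observation. Suppose that in a maximization the chosen option gains $\delta$ and no option gains more. Then the new maximizers form a subset of the old ones that contains the chosen option. A fixed tie-breaking order therefore selects that option again.

Let a winning buyer raise her bid by $\delta>0$. She belongs to every $A_t$. So in each stage the chosen option gains $\delta$, and no option gains more. Stage $t$ depends on earlier stages only through $A_0$ and $A_{t-1}$. By induction, no stage changes. The set $T(z)$ does not depend on buyers' bids.

Let a winning seller $k$ lower her bid by $\delta>0$. Every finite supply cost $C(y)$ falls by at most $\delta$, and by exactly $\delta$ if $k\in T(y)$. By Lemma 1(a), $k\in T(z)\subseteq T(z_t)$ for every $t$. The same induction shows that no stage changes. After the change, the cheapest plans for $z$ are the formerly cheapest plans that use $k$. So $T(z)$ is also unchanged.

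Of any two different winning bids, one is more aggressive than the other. They therefore lead to the same run. ∎

### Proof of Lemma 3

**(a)** Let $j\in A_h$, and let $t$ be the stage with $x_t=\ell(j)$. We first show that $p_t\ge b_j$.

Suppose that $p_{tg}<b_{jg}$ for some $g$. Then $p_{tg}+b_{jg}\le2q-1=Q$. So it is a legal option to remove $j$ from $A_t$ and increase $p_{tg}$ by $b_{jg}$. The demand of this option is contained in $z_t$. Its objective (3) thus exceeds that of $(A_t,p_t)$ by at least $Hb_{jg}-(v_j-\varepsilon)$. This is positive by (1), a contradiction.

It follows that $y=z_t-b_j@x_t$ satisfies $y\ge z(A_t)\ge z$. Add the units of $b_j@x_t$ to $y$ one at a time, and apply Lemma 1(b) at each step. This gives

$$C(z_t)-C(y)\ \ge\sum_{g:\,b_{jg}>0}b_{jg}\,u(\ell(j),g).$$

In particular, these prices are finite. Every unit of $z$ belongs to some winning buyer, so the first assertion of the lemma follows.

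Now let $v'$ be any winning bid of $j$. By Lemma 2, stage $t$ still chooses $(A_t,p_t)$. Comparing this choice with $(A_t\setminus\{j\},p_t)$ gives $v'-\varepsilon\ge C(z_t)-C(y)$. Taking the infimum over $v'$ proves (a).

**(b)** Let $c'$ be any winning bid of $k$. By Lemma 2, the final demand is still $z$ and the winning sellers are the same. Under the bid $c'$, the supply cost of $z$ is therefore $C(z)+c'-c_k$, where $C$ refers to the original bids. This cannot exceed $C^{-k}(z)$. By Lemma 1(c),

$$c'\le c_k+C^{-k}(z)-C(z)\le u(e)-d(\ell(k),x).$$

Taking the supremum over $c'$ proves (b). ∎

### Proof of Theorem 2

By Lemma 3(a), the buyers pay at least $\varepsilon|A_h|+\sum_{e\in z}u(e)$, with units counted with multiplicity. Each unit of $z$ is supplied by exactly one winning seller. By Lemma 3(b), the payments to sellers and the transport cost together are at most $\sum_{e\in z}u(e)$. So at least $\varepsilon|A_h|$ remains.

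Every buyer's bid is below $qH$, so Theorem 1 gives $\Gamma(\theta)\le qH|A_h|$. Since $\Gamma$ is nonnegative on all profiles, the rewards sum to at most

$$\bar m\cdot\frac{\varepsilon}{qH\bar m}\,\Gamma(\theta)\le\varepsilon|A_h|.\qquad∎$$

### Proof of Theorem 3

The allocation is monotone by Lemma 2. Buyers' critical bids are finite by (1), and sellers' by Lemma 3.

If an intermediary enlarges her report, the sets of valid agents and usable links can only grow. For every previously available set $A$, neither $C(z(A))$ nor $\Lambda(\ell(A))$ increases. Hence $\Gamma$ does not decrease. The term $\Gamma(\emptyset,\theta_{-i})$ does not depend on the report of $i$. Her reward is therefore nonnegative and nondecreasing in her report, and Proposition 1 gives IC and IR. For $\varepsilon>0$, the reward is strictly increasing in $\Gamma(\theta)$.

For non-degeneracy, take a profile in which $i$ is a neighbor of the operator and has $a>PH/(H-\varepsilon)$ single-unit buyers and $a$ sellers of the same commodity. Give these sellers cost 0. Give these buyers a value $v<H$ with $a(v-\varepsilon)>PH$, and give all other buyers value 0. Then $\Gamma>0$ if $i$ reports all her neighbors, and $\Gamma=0$ if she reports none. ∎

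## Appendix B: Omitted Proofs for Section 6

### Proof of Theorem 4

Take a window system of total width $\Pi$ in which every width $\rho_x=\beta_x-\alpha_x$ is positive. For each $x\in Y$ and each commodity, we place at $x$ one buyer and some sellers of that commodity. Each seller at $x$ has cost $\alpha_x+\rho_xs$, where $s$ is uniform on $[0,1]$. All random variables are independent.

We use the standard payment bounds for Bayesian incentive compatible, interim individually rational mechanisms [Myerson, 1981; Myerson and Satterthwaite, 1983]:

- Such a seller's expected receipt is at least $\mathbb E[\psi\,\mathbf 1_{\text{wins}}]$, where $\psi=\alpha_x+2\rho_xs$.
- A buyer with value $\alpha_x+\rho_x\sigma$, where $\sigma$ is uniform on $[0,1)$, pays at most $\mathbb E[\varphi\,\mathbf 1_{\text{wins}}]$ in expectation, where $\varphi=\alpha_x+\rho_x(2\sigma-1)$.
- For a buyer with a known value $v$, the same bound holds with $\varphi=v$, by individual rationality.

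Let $W$ be the welfare of the mechanism and $\tau$ its transport cost. For every $\lambda\ge0$, the budget condition implies

$$\mathbb E[W]\le\mathbb E\Big[\sum_{j\text{ wins}}(v_j+\lambda\varphi_j)-\sum_{k\text{ wins}}(c_k+\lambda\psi_k)-(1+\lambda)\tau\Big]. \tag{4}$$

Charge each seller's term and the associated transport term to the buyer whom she supplies. A buyer's *contribution* is her own term minus these charges, and is zero if she loses. A unit that reaches $x$ from a seller at $y\ne x$ is charged at least

$$(1+\lambda)\big(\alpha_y+d(y,x)\big)\ge(1+\lambda)\beta_x. \tag{5}$$

We now bound the contribution for one location and one commodity, dropping the subscript $x$.

**Case $q\le9$.** Use one seller and a unit-demand buyer with value $\alpha+\rho\sigma$. Take $\lambda=1/2$. The buyer's term is

$$\tfrac32\alpha+\rho\big(2\sigma-\tfrac12\big)\le\tfrac32\beta.$$

By (5), her contribution is nonpositive if her unit is imported. The local seller's term is $\tfrac32\alpha+2\rho s$. The contribution is therefore at most $2\rho(\sigma-s-\tfrac14)^+$, which has expectation

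$$2\rho\cdot\frac{(3/4)^3}{6}=\frac{9\rho}{64}.$$

Efficient local trade yields $\rho\,\mathbb E(\sigma-s)^+=\rho/6$. The difference is $5\rho/192\ge q\rho/350$.

**Case $q\ge10$.** Use $q$ sellers and a buyer who wants $q$ units and has the known value $q(\alpha+\tfrac58\rho)$. This value satisfies (1). Take $\lambda=2$.

The buyer's term is $q(3\alpha+\tfrac{15}{8}\rho)$. The term of the $l$-th local seller is $3\alpha+5\rho s_l$. By (5), an imported unit is charged at least $3\alpha+3\rho$. The contribution is therefore at most $\rho Z^+$, where

$$Z=\sum_{l=1}^q\Big(\tfrac{15}{8}-\min\{5s_l,3\}\Big).$$

The variable $\min\{5s,3\}$ has mean $2.1$ and variance $0.99$. So $Z$ has mean $-\mu$, where $\mu=0.225q$, and variance $0.99q$. Since $Z^+\le(Z+\mu)^2/(4\mu)$,

$$\mathbb E[Z^+]\le\frac{0.99q}{0.9q}=1.1.$$

Always trading locally yields $q\rho/8$ in expectation. The difference is at least $(q/8-1.1)\rho\ge0.015\,q\rho\ge q\rho/350$.

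In both cases the local trades can be made simultaneously, so their total gain is a lower bound on $\mathrm{OPT}$. Summing over locations and commodities and using (4) gives

$$\mathbb E[\mathrm{OPT}-W]\ge qG\,\Pi/350.\qquad∎$$

### Proof of Lemma 4

Let $Y\subseteq X$ be nonempty. Put $\delta(x,y)=\bar d(x,y)$ for $x\ne y$, and $\delta(x,x)=H$. Let $\pi$ be a permutation of $Y$ that minimizes $K=\sum_{x\in Y}\delta(x,\pi(x))$.

We first show that $K\le\Pi$. By linear programming duality for the assignment problem, there are real numbers $\alpha_x,\beta_x$ such that

$$\beta_y-\alpha_x\le\delta(x,y)\quad\text{for all }x,y\in Y,\qquad\sum_{x\in Y}(\beta_x-\alpha_x)=K.$$

Add a common constant to all of them so that $\min_x\alpha_x=0$. Since $\delta\le H$, every $\beta_y$ is then at most $H$. Discarding the points with $\beta_x<\alpha_x$ leaves a window system of total width at least $K$.

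Next, let $Y'$ contain one point from each cycle of $\pi$ of length at least two. Then $|Y'|\le|Y|/2$. If $Y'$ is empty, then $\Lambda(Y)\le H|Y|=K$.

Otherwise, follow an optimal ordering of $Y'$, and at each of its points go once around that point's cycle. Then visit the fixed points of $\pi$, at $\bar d$-cost at most $H$ each. Skipping repeated points does not increase the cost. In either case,

$$\Lambda(Y)\le\Lambda(Y')+K\le\Lambda(Y')+\Pi.$$

Starting from $X$, this recursion reaches the empty set in at most $1+\log_2m$ steps. This proves the first claim.

For the second claim, let $\omega=\min\{w,H\}$. A single window $[0,H]$ shows that $\Pi\ge H$. Giving every intermediary the window $[0,\omega]$ shows that $\Pi\ge m\omega$. The valid intermediaries are connected, and walking around a spanning tree gives

$$\Lambda\le H+2(m-1)\kappa\omega\le(1+2\kappa)\Pi.\qquad∎$$

### Proof of Corollary 1

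The upper bound follows from Theorems 1–3 with $\varepsilon=0$. An IC, IR and WBB mechanism pays nonnegative rewards, so it satisfies the hypotheses of Theorem 4. Its worst-case loss is at least its expected loss. Hence $L^*\ge qG\,\Pi/350$, and Lemma 4 gives the general lower bound.

For the first case, the proof of Lemma 4 shows that $\Pi\ge\max\{H,m\omega\}$ and $\Lambda\le H+2\kappa m\omega$.

For the second case, any $m$ points of $[0,1]^D$ lie on a path of length $O(m^{1-1/D})$ for fixed $D$ [Few, 1955]. This gives the upper bound. For the lower bound, choose $m$ grid points at pairwise distance at least $m^{-1/D}$, and give each the window $[0,m^{-1/D}]$. Then $\Pi\ge m^{1-1/D}$. ∎
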